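# Markov Games with Additive Dynamics and Convex Costs: Logarithmic Bounds on the Value of Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the hindsight optimal value, the expected cost of a minimizer who knows all future disturbances, can lie below the value of a zero-sum Markov game. The dynamics are $x_t=Ax_{t-1}+w_t+u_t$. The minimizer chooses $u_t$ after seeing the disturbance $w_t$ and pays $f(x_t)+g(u_t)$, with $f$ and $g$ convex.

Suppose first that $f$ and $g$ are even and vanish at zero, that $f$ is coercive, and that $A$ increases neither cost. We construct a receding horizon policy from hindsight solutions over recent windows of lengths $2,4,\dots,H$. In every dimension and on every disturbance sequence, its cost is at most the hindsight optimal cost for disturbances multiplied by $8\log_2H$, plus an explicit truncation error. When $f$ and $g$ are norms, the worst ratio of optimal cost to hindsight value is $\Theta(\log\frac1{1-\gamma})$ as the discount factor $\gamma$ tends to one. For average cost with $g\le\kappa f$, it is $\Theta(\log\kappa)$ as $\kappa\to\infty$.

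We give two extensions to asymmetric costs, both with $A=I$. The pathwise bound holds for parallel queues with monotone costs. For costs given by bounded linear programs with $M$ variables, bounded subgaussian disturbances, and a control able to reset the state, a multiplier $O(\log(M/\epsilon))$ gives an average cost error of $\epsilon$ times the cost bound. A multiplier of order $\sqrt{\log(1/\epsilon)}$ can be necessary there.

**Keywords:** Markov game, hindsight optimization, receding horizon control, competitive ratio, value of information

## 1 Introduction

Hindsight optimization [9] evaluates a stochastic control problem by drawing a trace of the disturbances, solving the resulting deterministic problem, and averaging. Chang and Marcus [7] brought this idea to zero-sum Markov games by assigning a fixed, guessed policy to the maximizer. The resulting *hindsight optimal value* is a lower bound on what the minimizer must pay against that policy. They singled out a general bound on the remaining gap as an important and difficult problem. Their Proposition 4.4, for convex data, estimates the gap through the effect of noise on one nominal plan. This leaves open whether the hindsight value has the right order of magnitude, and what can be guaranteed when the guess is wrong.

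Later work has approached the gap in several ways. It can be closed by penalties, although the ideal penalty requires the value function [6]. The loss of a hindsight policy can be bounded by accumulated one-step gaps [16, 19], and these are small in many resource allocation problems [5, 22]. For a single queue with admission control, knowledge of the future can turn a logarithmically diverging delay into a bounded one [20].

The closest results concern competitive analysis. For quadratic costs, the optimal competitive ratio can be computed [11]. If a convex cost may change arbitrarily at every stage and movement is priced by a norm, the best ratio in dimension $d$ is $O(d)$ [2, 18]. It is at least of order $\sqrt d$ even for Euclidean movement [10]. The dimension-free ratios in [1, 8, 23] grow polynomially in a conditioning parameter. In particular, they are of order $\kappa$ when the holding cost is at least $1/\kappa$ times the movement norm.

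We show that when the costs are fixed and the maximizer moves the state, the gap is only logarithmic under broad conditions. Since a general convex cost has no natural scale, we compare our minimizer with a clairvoyant who faces amplified disturbances.

Our main result, Theorem 3.1, concerns even costs that the dynamics do not increase. It gives one policy that matches a clairvoyant facing disturbances amplified by $8\log_2H$, up to a truncation error. The policy needs no guess of the maximizer's play, and the multiplier does not depend on the dimension. For norms we obtain multiplicative bounds for both criteria of [7], together with a lower bound of the same order for all policies. To our knowledge, no dimension-free logarithmic bound was known even for two norms. We then remove the symmetry assumption for parallel queues, and for polyhedral costs with subgaussian disturbances.

Several ingredients have antecedents. Averaging overlapping finite horizon solutions was used in [15], there with predictions of the future. Our sum over dyadic scales resembles the equivalence of the $K$ and $J$ methods of interpolation [4]. Amplifying disturbances is a form of resource augmentation; see [13] for logarithmic augmentation in scheduling. Section 4.2 uses affine policies [3, 14], projection onto linear functions of the noise [17], and the level-one inequality [12, 21].

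Section 2 describes the game. Section 3 constructs the policy and proves the upper and lower bounds. Section 4 treats asymmetric costs, and Section 5 discusses implementation and open questions.

## 2 Markov Game

The state lies in $\mathbb R^d$ and evolves according to

$$x_t=Ax_{t-1}+w_t+u_t,\qquad x_0=0. \tag{1}$$

The maximizer supplies $w_t$. The minimizer then chooses $u_t$ and pays $f(x_t)+g(u_t)$. The functions $f,g:\mathbb R^d\to[0,\infty]$ are convex and lower semicontinuous, and infinite values express constraints. To obtain the simultaneous moves of [7], take $Ax_{t-1}+w_t$ as the state and let the players choose $u_t$ and $w_{t+1}$ together.

A policy $\pi$ of the minimizer selects $u_t$ from $w_1,\dots,w_t$, possibly with independent randomization. We identify a policy $\phi$ of the maximizer with a probability law for the sequence $w$. Unless stated otherwise, this law is arbitrary. The policies constructed below are deterministic, so a maximizer who also watches the minimizer's actions gains nothing against them.

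Let $C_n(\pi,w)$ be the cost of the first $n$ stages. Let $\mathrm{OPT}_n(w)$ be the infimum of that cost over all control sequences when $w$ is known. The *hindsight optimal value at amplitude* $\lambda$ is

$$\rho_{n,\phi}(\lambda)=E_\phi\,\mathrm{OPT}_n(\lambda w).$$

The value studied in [7] corresponds to $\lambda=1$.

For the *infinite horizon average cost criterion*, put

$$J(\pi,\phi)=\limsup_{n\to\infty}\tfrac1nE_\phi C_n(\pi,w),\qquad \bar\rho_\phi(\lambda)=\limsup_{n\to\infty}\tfrac1n\rho_{n,\phi}(\lambda).$$

For a set $\Phi$ of policies of the maximizer, write $J^*(\Phi)=\inf_\pi\sup_{\phi\in\Phi}J(\pi,\phi)$.

For the *infinite horizon discounted cost criterion*, stage $t$ has weight $\gamma^{t-1}$, where $0<\gamma<1$. We write $C_\gamma(\pi,w)$ and $\mathrm{OPT}_\gamma(w)$ for the corresponding costs, and $V_\gamma(\pi,\phi)$ and $\rho_{\gamma,\phi}$ for their expectations. For every policy $\pi$,

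$$\bar\rho_\phi(1)\le J(\pi,\phi),\qquad \rho_{\gamma,\phi}\le V_\gamma(\pi,\phi).$$

We seek inequalities in the other direction.

## 3 Receding Horizon Hindsight Control

**Assumption 3.1** *The functions $f$ and $g$ are even, $f(0)=g(0)=0$, and the sublevel sets of $f$ are bounded. Moreover, $f(Ay)\le f(y)$ and $g(Ay)\le g(y)$ for all $y$.*

The last condition is automatic when $A=\alpha I$ with $|\alpha|\le1$. The assumption places no restriction on how $f$ and $g$ are related to each other.

### 3.1 The policy and its performance

All sequences in this section are indexed by $\mathbb Z$ and vanish for $t\le0$. Define the operator $S$ by $(Sy)_t=Ay_{t-1}$. Then (1) reads $(I-S)x=u+w$. For a fixed $n$, put

$$F(y)=\sum_{t=1}^nf(y_t),\qquad G(y)=\sum_{t=1}^ng(y_t).$$

These functionals are convex and even, and $S$ increases neither.

Fix an amplitude $L>0$ and let $v=Lw$. For $\ell\in\{1,2,4,\dots\}$ and each time $b$, consider the hindsight problem on the most recent $2\ell$ states:

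$$\text{minimize}\quad\sum_{t=b-2\ell+1}^bf(\xi_t)+\sum_{t=b-2\ell+2}^bg(\nu_t) \tag{2}$$

subject to $\xi_t=A\xi_{t-1}+v_t+\nu_t$ for $b-2\ell+2\le t\le b$, and $\xi_t=0$ for $t\le0$. The first state of the window is free if its index is positive.

If the value of (2) is finite, the minimizing state sequences form a nonempty compact convex set, and we take the one of least Euclidean norm. Otherwise we take $\xi=0$ and $\nu=-v$. Denote the solution by $(\xi^b,\nu^b)$, suppressing $\ell$. It is known at time $b$.

We average overlapping windows with the triangular weights

$$\chi(i)=\ell^{-2}\max\{0,\min(i+1,\,2\ell-1-i)\}.$$

These are supported on $0\le i\le2\ell-2$, sum to one, and are at most $1/\ell$. Define

$$x^\ell_t=\sum_b\chi(b-t)\xi^b_t,\qquad u^\ell_t=\sum_b\chi(b-t)\nu^b_t,$$

$$e^\ell_t=\sum_b[\chi(b-t)-\chi(b-t+1)]A\xi^b_{t-1}.$$

Substituting the constraints of (2) gives

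$$v=(I-S)x^\ell-u^\ell-e^\ell. \tag{3}$$

The terms at time $t$ involve windows ending no later than $t+2\ell-2$. We therefore delay them. With $D_\ell=S^{2\ell-2}$, put

$$p^\ell=D_\ell x^\ell,\qquad q^\ell=D_\ell u^\ell,\qquad r^\ell=\tfrac\ell2D_\ell e^\ell.$$

Now $p^\ell_t$, $q^\ell_t$ and $r^\ell_t$ depend only on $w_1,\dots,w_t$.

**Lemma 3.1** *Under Assumption 3.1, for every $\ell$ and $n$,*

$$F(p^\ell)+G(q^\ell)\le2\,\mathrm{OPT}_n(v),\qquad F(r^\ell)\le\mathrm{OPT}_n(v).$$

**Proof:** Let $m_b$ be the value of (2). Any $n$-stage trajectory for $v$ restricts to a feasible solution in each window with $b\le n$. Each stage lies in at most $2\ell$ windows. Hence

$$\sum_{b\le n}m_b\le2\ell\,\mathrm{OPT}_n(v). \tag{4}$$

Since $A$ increases neither cost, convexity and $\chi\le1/\ell$ give

$$F(p^\ell)+G(q^\ell)\le\sum_{t\le n-2\ell+2}\sum_b\chi(b-t)\,[f(\xi^b_t)+g(\nu^b_t)]\le\frac1\ell\sum_{b\le n}m_b.$$

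The definition of $e^\ell_t$ has exactly $2\ell$ nonzero coefficients, each equal to $\pm\ell^{-2}$. Thus

$$\tfrac\ell2e^\ell_t=\frac1{2\ell}\sum_{b=t-1}^{t+2\ell-2}\pm A\xi^b_{t-1}. \tag{5}$$

Convexity and evenness give $F(r^\ell)\le(2\ell)^{-1}\sum_{b\le n}m_b$. Both claims now follow from (4). ∎

A short window responds quickly, but leaves a large defect $e^\ell$. A long window has a small defect, but responds late. The next identity lets windows of length $2\ell$ take care of a disturbance only while its age is between $2\ell-2$ and $4\ell-2$.

**Lemma 3.2** *Let $\bar S_\ell=\frac1{2\ell}\sum_{i=0}^{2\ell-1}S^i$. Then*

$$(D_\ell-D_{2\ell})v=(I-S)\big[(I-S^{2\ell})p^\ell-4\bar S_\ell r^\ell\big]-(I-S^{2\ell})q^\ell.$$

**Proof:** Applying $D_\ell$ to (3) gives

$$D_\ell v=(I-S)p^\ell-q^\ell-\tfrac2\ell r^\ell. \tag{6}$$

Apply $I-S^{2\ell}$ to (6). Then use $D_{2\ell}=S^{2\ell}D_\ell$ and $I-S^{2\ell}=2\ell(I-S)\bar S_\ell$. ∎

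Let $H\ge2$ be a power of two, and put $h=H/2$ and $L=8\log_2H$. The *receding $H$-horizon hindsight policy* $\pi_H$ applies the control

$$u=\frac1L\Big[\sum_{\ell<h}(I-S^{2\ell})q^\ell+q^h+\frac4Hr^h\Big]. \tag{7}$$

Sums over $\ell$ always run over powers of two. The truncation error is measured by

$$\epsilon_H=\sup\{g(4y/H)-f(y):\ f(y)<\infty\}\in[0,\infty].$$

**Theorem 3.1** *Under Assumption 3.1, for every $n$ and every disturbance sequence $w$,*

$$C_n(\pi_H,w)\le\mathrm{OPT}_n(Lw)+(n-H+1)^+\,\frac{\epsilon_H}L,\qquad L=8\log_2H.$$

*The last term is understood to be zero when $n<H$.*

**Proof:** Sum Lemma 3.2 over $\ell<h$ and add (6) for $\ell=h$. Since $D_1=I$, the left sides add up to $v=Lw$. Hence the state produced by (7) is

$$x=\frac1L\Big[\sum_{\ell<h}\big((I-S^{2\ell})p^\ell-4\bar S_\ell r^\ell\big)+p^h\Big]. \tag{8}$$

Let $k=\log_2h$, so that $L=8(k+1)$. The bracket in (8) combines shifts of $\pm p^\ell$ and $-r^\ell$ with nonnegative weights totaling $6k+1\le L$. The bracket in (7) is a sum of $2k+2\le L$ terms. Since $F(0)=G(0)=0$, convexity gives

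$$L\,[F(x)+G(u)]\le\sum_{\ell<h}\big[2F(p^\ell)+2G(q^\ell)+4F(r^\ell)\big]+F(p^h)+G(q^h)+G(4r^h/H).$$

We may assume $\mathrm{OPT}_n(v)<\infty$. Since $r^h_t=0$ for $t<H$,

$$G(4r^h/H)\le F(r^h)+(n-H+1)^+\epsilon_H.$$

Lemma 3.1 now bounds $L\,[F(x)+G(u)]$ by $(8k+3)\,\mathrm{OPT}_n(v)+(n-H+1)^+\epsilon_H$. Dividing by $L\ge8k+3$ finishes the proof. ∎

The theorem includes hard constraints. For $n<H$, whenever a clairvoyant can keep the state and control in two given compact symmetric convex sets under $Lw$, the policy keeps them in the same sets under $w$, provided $A$ maps each set into itself.

### 3.2 Infinite horizon discounted cost

For norms, amplification simply multiplies the cost, and we obtain a ratio.

**Theorem 3.2** *Let $f$ and $g$ be norms that $A$ does not increase. There is a deterministic policy $\pi_\gamma$ such that, for every $w$,*

$$C_\gamma(\pi_\gamma,w)\le8\log_2\Big(\frac4{1-\gamma}\Big)\,\mathrm{OPT}_\gamma(w).$$

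*In particular, for every $\phi$,*

$$\rho_{\gamma,\phi}\le\inf_\pi V_\gamma(\pi,\phi)\le V_\gamma(\pi_\gamma,\phi)\le8\log_2\Big(\frac4{1-\gamma}\Big)\rho_{\gamma,\phi}.$$

**Proof:** Multiply $x_t$, $u_t$ and $w_t$ by $\gamma^{t-1}$. This replaces $A$ by $\gamma A$ and makes the cost undiscounted. In the rescaled system, take $L=1$ and use all scales:

$$u=\sum_\ell(I-S^{2\ell})q^\ell.$$

Only finitely many terms are nonzero at any time. By Lemma 3.2, the state is $x=\sum_\ell[(I-S^{2\ell})p^\ell-4\bar S_\ell r^\ell]$.

The delay $D_\ell$ now contracts both norms by $\gamma^{2\ell-2}$, so both bounds in Lemma 3.1 gain this factor. By the triangle inequality, the cost of the first $n$ stages is at most

$$8\sum_\ell\gamma^{2\ell-2}\,\mathrm{OPT}_\gamma(w).$$

Put $j_0=\lceil\log_2\frac1{1-\gamma}\rceil\ge1$. For $\ell=2^j$ with $j\ge j_0$, we have $\gamma^{2\ell-2}\le\gamma^\ell\le\exp(-2^{j-j_0})$. These terms sum to less than one. Therefore $\sum_\ell\gamma^{2\ell-2}\le j_0+1\le\log_2\frac4{1-\gamma}$. Let $n\to\infty$. ∎

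Thus a single policy dominates every other policy up to a logarithmic factor, against every $\phi$. This includes policies designed with knowledge of $\phi$.

### 3.3 Infinite horizon average cost

**Theorem 3.3** *Under Assumption 3.1, $J(\pi_H,\phi)\le\bar\rho_\phi(L)+\epsilon_H/L$ for every $\phi$, where $L=8\log_2H$. Hence, for any set $\Phi$,*

$$\sup_{\phi\in\Phi}\bar\rho_\phi(1)\le J^*(\Phi)\le\sup_{\phi\in\Phi}\bar\rho_\phi(L)+\epsilon_H/L.$$

*Suppose in addition that $f$ and $g$ are norms with $g\le\kappa f$ and $\kappa\ge1$. If $H$ is the least power of two with $H\ge4\kappa$, then for every $\phi$,*

$$J(\pi_H,\phi)\le8\log_2(8\kappa)\,\bar\rho_\phi(1).$$

**Proof:** Take expectations in Theorem 3.1, divide by $n$, and let $n\to\infty$. For norms, $H\ge4\kappa$ gives $\epsilon_H=0$. Also $\bar\rho_\phi(L)=L\bar\rho_\phi(1)$ and $H<8\kappa$. ∎

As another example, suppose that $f$ is finite only within a Euclidean ball of radius $R$ about zero, and $g(u)\le\beta\|u\|$. Then $\epsilon_H\le4\beta R/H$. The truncation error decays as $1/H$, while the amplitude grows as $\log H$.

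### 3.4 Lower bounds

No policy improves the order of these ratios, even if it is randomized and knows $\phi$.

**Theorem 3.4** *Let $k\ge1$, $N=2^k$ and $A=I$. There are norms $f,g$ on $\mathbb R^{kN}$ with $g\le2Nf$, and a law $\phi$ with independent disturbances, with the following property. In each successive period of $2N$ stages, a clairvoyant pays at most $7N$, whereas every policy pays at least $kN$ in expectation.*

*Consequently, $J(\pi,\phi)\ge(k/7)\,\bar\rho_\phi(1)$ for every $\pi$. If $\phi'$ disturbs only the first period and $\gamma\ge1-1/(2N)$, then $V_\gamma(\pi,\phi')\ge\frac k{7e}\rho_{\gamma,\phi'}$.*

**Proof:** Index the coordinates by $(i,j)$, with $1\le i\le N$ and $0\le j<k$. Let

$$W_{ij}=\{i+2^j,\dots,i+2^{j+1}-1\}\subset\{1,\dots,2N\}.$$

Define

$$g(u)=\sum_i\max_j|u(i,j)|,\qquad f(x)=\max_{1\le s\le2N}\mu_s(x),\qquad \mu_s(x)=\sum_{(i,j):\,s\in W_{ij}}2^{-j}|x(i,j)|.$$

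Since $\sum_s\mu_s(x)=\sum_{i,j}|x(i,j)|$, the function $f$ is a norm and $g\le2Nf$.

In each period, coordinate $(i,j)$ receives an independent fair sign $\sigma_{ij}$ at time $i+2^j$, and no other disturbance.

*The clairvoyant.* At time $i$, apply $-\sigma_{ij}$ to all coordinates $(i,j)$ simultaneously. The total control cost is $N$, and the state is zero again at the end of the period. At time $t$, $|x_t(i,j)|$ equals one if $0\le t-i<2^j$, and zero otherwise.

Put $a=s-t$. Level $j$ contributes to $\mu_s(x_t)$ only if $1\le a<2^{j+1}$, and then it contributes at most $\min(1,a2^{-j})$. The first such level contributes at most one. The remaining levels contribute less than $1+\frac12+\frac14+\dots=2$. Hence $f(x_t)\le3$, and the cost of the period is at most $7N$.

*An arbitrary policy.* Fix $(i,j)$ and put $Y_{ij}=|x_{i+2^j-1}(i,j)+\sigma_{ij}|$. The sign is independent of the preceding state, so $EY_{ij}\ge1$. For each $t\in W_{ij}$, the triangle inequality gives

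$$Y_{ij}\le|x_t(i,j)|+\sum_{s\in W_{ij}}|u_s(i,j)|.$$

Average over the $2^j$ times in $W_{ij}$ and sum over $(i,j)$. For fixed $i$ the sets $W_{ij}$ are disjoint, so

$$\sum_{i,j}Y_{ij}\le\sum_t\mu_t(x_t)+\sum_tg(u_t)\le\sum_t[f(x_t)+g(u_t)].$$

The expected cost is therefore at least $kN$, whatever the state at the start of the period.

For the discounted claim, all weights in the first period lie between $1/e$ and $1$. ∎

Together with Theorems 3.2 and 3.3, this proves that the worst ratios are $\Theta(\log\frac1{1-\gamma})$ and $\Theta(\log\kappa)$.

Neither structural condition in Assumption 3.1 can simply be dropped.

**Example 3.1 (A lead time).** Let $A(y_1,y_2)=(0,y_1)$ and $f(y)=g(y)=\delta|y_1|+|y_2|$. From time two onward, let independent fair signs disturb the second coordinate. At amplitude $\lambda$, a clairvoyant cancels each sign one stage early through the first coordinate, paying $2\delta\lambda$ per stage. Every policy pays at least one per stage in expectation. The ratio is unbounded as $\delta\to0$.

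**Example 3.2 (An asymmetric inventory).** Let $d=1$ and $A=1$. Take $f(x)=x$ for $x\ge0$, $f(x)=\infty$ otherwise, and $g(u)=\beta(u-\frac12)^+$ with $\beta>n^2$. A deterministic policy satisfying $C_n(\pi,w)\le\mathrm{OPT}_n(\lambda w)$ for all $w$ must hold no stock while the disturbances are zero. A single demand $w_n=-1$ then costs it at least $\beta/2$. For $\lambda\le(n-1)/2$, a clairvoyant builds the needed stock in advance and pays at most $n^2/2$. Thus the required amplitude is linear in $n$.

## 4 Costs Without Symmetry

Throughout this section $A=I$. In view of Example 3.2, we must restrict either the system or the maximizer. We give one result of each kind.

### 4.1 Parallel queues

Here $w_t\in\mathbb R^d_+$ is arriving work, and $-u_t$ is the service provided. Inequalities, absolute values and positive parts of vectors are coordinatewise.

**Assumption 4.1** *The function $f$ is infinite outside $\mathbb R^d_+$ and has bounded sublevel sets. The function $g$ is infinite outside $-\mathbb R^d_+$. Both $f(y)$ and $g(-y)$ are nondecreasing on $\mathbb R^d_+$ and vanish at zero.*

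This allows shared servers, shared buffers, and nonlinear holding and service costs. Define $p^\ell,q^\ell,r^\ell$ as in Section 3.1, with $L=8\log_2H$. The policy $\pi_H^+$ offers the service

$$a=\frac1L\Big[-\sum_{\ell\le h}q^\ell+\frac4H|r^h|\Big]$$

and uses as much of it as there is work. Thus $x_t=(x_{t-1}+w_t-a_t)^+$ and $-a_t\le u_t\le0$.

**Theorem 4.1** *Under Assumption 4.1, the bound of Theorem 3.1 holds for $\pi_H^+$ and every nonnegative sequence $w$, with $\epsilon_H$ replaced by $\sup\{g(-4y/H)-f(y):f(y)<\infty\}$.*

**Proof:** All window solutions satisfy $\xi^b\ge0$ and $\nu^b\le0$. The first bound of Lemma 3.1 did not use evenness. By (5) and monotonicity, the second holds in the form $F(|r^\ell|)\le\mathrm{OPT}_n(v)$.

Lindley's formula gives $x_t=\max_{0\le s\le t}\sum_{i=s+1}^t(w_i-a_i)$. Fix $s$, and split the times $s<i\le t$ by their age $t-i$. The piece for $\ell<h$ has ages in $[2\ell-2,4\ell-2)$, and the piece for $h$ has ages at least $2h-2$.

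Sum (3) over the piece for $\ell$. Since $x^\ell\ge0$, the sum of $v_i$ over that piece is at most

$$p^\ell_t+\sum_{i=s+1}^t(-q^\ell_i)+\sum_{i\in\text{piece}}|e^\ell_i|.$$

The last sum is at most $4(\bar S_\ell|r^\ell|)_t$ when $\ell<h$, and at most $\frac4H\sum_{i=s+1}^t|r^h_i|$ when $\ell=h$. Adding the pieces and subtracting the offered service yields

$$0\le Lx\le\sum_{\ell\le h}p^\ell+4\sum_{\ell<h}\bar S_\ell|r^\ell|.$$

With $k=\log_2h$, the weights here total $5k+1\le L$, and $La$ has $k+2\le L$ terms. Monotonicity and convexity give

$$L\,[F(x)+G(u)]\le(6k+2)\,\mathrm{OPT}_n(v)+G(-4|r^h|/H).$$

The last term is bounded as in Theorem 3.1. ∎

### 4.2 Polyhedral costs and subgaussian disturbances

Let $w_t=\Gamma\zeta_t$, where $\Gamma$ is a matrix and $\zeta_t$ lies in a fixed bounded set $Z$. Let $\Phi_K$ be the set of laws satisfying

$$E\exp\sum_t\langle\theta_t,\zeta_t\rangle\le\exp\Big(\frac{K^2}2\sum_t\|\theta_t\|^2\Big) \tag{9}$$

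for all finitely supported deterministic sequences $\theta$. Such laws are centered. A constant drift can be absorbed into $g$.

As in [7], the minimizer guesses a fixed policy $\phi_0$ for the maximizer. We require $\phi_0\in\Phi_K$, with uncorrelated coordinates of unit variance across all times. This forces $K\ge1$. For example, take $K=1$ and let $\phi_0$ consist of independent fair signs, with $Z$ the cube with coordinates in $[-1,1]$. By Hoeffding's lemma, $\Phi_1$ contains every law whose coordinates, given the past, are independent and centered.

**Assumption 4.2** *The state cost has the form*

$$f(x)=\min\{\langle c,s\rangle:\ s\in Q,\ Ps=x\},\qquad Q=\{s\ge0:\ Bs=b\},$$

*where $Q$ is bounded, $s$ has at most $M$ coordinates, and $0\le\langle c,s\rangle\le C_{\max}$ on $Q$. The control cost has the same form with data $c',Q',P'$. The set $X=PQ$ contains zero. The set $U=P'Q'$ satisfies $U=-U$ and contains $X-X-\Gamma Z$.*

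The last condition provides an emergency control that can reset the state. Its cost may be very large, and neither cost function need be even.

**Theorem 4.2** *Under Assumption 4.2, let $H\ge2$ be even, let $0<\epsilon\le1/2$, and put $L=6K^2\ln(16M/\epsilon^2)$. If $\rho_{H,\phi_0}(L)<\infty$, there is a deterministic policy $\pi$ that always keeps $x_t\in X$ and $u_t\in U$ and satisfies*

$$J(\pi,\phi)\le\frac{\rho_{H,\phi_0}(L)}H+\Big(\frac2H+\epsilon\Big)C_{\max}\qquad\text{for every }\phi\in\Phi_K.$$

*Consequently,*

$$\bar\rho_{\phi_0}(1)\le J^*(\Phi_K)\le\bar\rho_{\phi_0}(L)+\epsilon C_{\max}.$$

We use the following standard form of the level-one inequality [12, 21].

**Lemma 4.1** *Suppose $0\le Y\le1$, $EY=\mu>0$, and $Ee^{\theta W}\le e^{K^2\theta^2/2}$ for all $\theta$. Then $E[YW]\le K\mu\sqrt{2\ln(1/\mu)}$.*

**Proof:** Jensen's inequality for the density $Y/\mu$ gives $\exp(\theta E[YW]/\mu)\le e^{K^2\theta^2/2}/\mu$. Take logarithms and optimize over $\theta>0$. ∎

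**Proof of Theorem 4.2:** We project the hindsight solution onto affine functions of the noise. We then reflect its dependence on the future into the past. Put $\eta=\epsilon^2/8$ and $\Lambda=\ln(2M/\eta)$, so that $L=6K^2\Lambda$.

*Step 1: A cyclic hindsight solution.* Delete the coordinates that vanish identically on $Q$ or $Q'$, and rescale the others to have maximum one. Averaging maximizers of the coordinates gives $s^\circ\in Q$ with all coordinates at least $1/M$.

In $Q'$, pair each such maximizer with a point having the opposite image under $P'$, which exists because $U=-U$. Averaging gives $s'^\circ\in Q'$ with $P's'^\circ=0$ and all coordinates at least $1/(2M)$.

Draw $\zeta_1,\dots,\zeta_H$ from $\phi_0$ and take a measurable hindsight optimal trajectory at amplitude $L$. Close it into a cycle indexed modulo $H+1$ by setting $\zeta_0=0$ and $u_0=-x_H$. This control is feasible: $U$ is closed and convex and $\phi_0$ is centered, so $X-X\subset U$.

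Lift the states and controls to minimizing points of $Q$ and $Q'$. Mix these points with $s^\circ$ and $s'^\circ$, giving the latter weight $\eta$. The resulting points $s_t,s'_t$ satisfy

$$Ps_t-Ps_{t-1}=P's'_t+(1-\eta)L\Gamma\zeta_t. \tag{10}$$

Let $\bar s,\bar s'$ be their expectations, averaged over the cycle. Every coordinate of these vectors is at least $\eta/(2M)=e^{-\Lambda}$. Averaging (10) shows that $P'\bar s'=0$. Also,

$$\bar c:=\langle c,\bar s\rangle+\langle c',\bar s'\rangle\le\frac{\rho_{H,\phi_0}(L)+2C_{\max}}{H+1}+2\eta C_{\max}. \tag{11}$$

*Step 2: Linear responses.* With indices modulo $H+1$, define the matrices

$$\sigma(i)=\frac1{H+1}\sum_tE[s_{t+i}\zeta_t^\top],\qquad \sigma'(i)=\frac1{H+1}\sum_tE[s'_{t+i}\zeta_t^\top].$$

Multiply (10), taken at time $t+i$, by $\zeta_t^\top$ and average. This gives

$$P\sigma(i)-P\sigma(i-1)=P'\sigma'(i)+L'\Gamma\,\mathbf 1_{\{i=0\}}, \tag{12}$$

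where $L'=(1-\eta)LH/(H+1)\ge3K^2\Lambda$.

Let $\|\sigma_m\|$ be the Euclidean norm of the array formed by row $m$ of all the matrices $\sigma(i)$. The inner product of this array with a unit array $\theta$ equals $E[s_{\tau,m}W]$. Here $\tau$ is an independent uniform index on the cycle, and $W=\sum_t\langle\theta(\tau-t),\zeta_t\rangle$. By (9) and Lemma 4.1,

$$\|\sigma_m\|\le K\sqrt{2\Lambda}\,\bar s_m. \tag{13}$$

The same argument applied to $\langle c,s_\tau\rangle/C_{\max}$ gives $\|c^\top\sigma\|\le KC_{\max}$, since $\mu\sqrt{2\ln(1/\mu)}\le1$. Both bounds also hold for the primed quantities.

*Step 3: Reflection in time.* Define

$$\alpha(i)=\frac{\sigma(i)-\sigma(-i-1)}{L'}\quad(0\le i\le H/2),$$

$$\alpha'(0)=\frac{\sigma'(0)}{L'},\qquad \alpha'(i)=\frac{\sigma'(i)+\sigma'(-i)}{L'}\quad(1\le i\le H/2).$$

Then $\alpha(H/2)=0$, because $H/2\equiv-H/2-1$ modulo $H+1$. Equation (12) gives

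$$P\alpha(0)=P'\alpha'(0)+\Gamma,\qquad P\alpha(i)-P\alpha(i-1)=P'\alpha'(i)\quad(1\le i\le H/2).$$

From now on, $\zeta_t$ denotes the actual disturbance sequence, with law $\phi\in\Phi_K$ and with $\zeta_t=0$ for $t\le0$. Put

$$\hat s_t=\bar s+\sum_{i=0}^{H/2}\alpha(i)\zeta_{t-i},\qquad \hat s'_t=\bar s'+\sum_{i=0}^{H/2}\alpha'(i)\zeta_{t-i}.$$

These vectors are known at time $t$, and the preceding identities imply

$$P\hat s_t-P\hat s_{t-1}=P'\hat s'_t+w_t. \tag{14}$$

They also satisfy the equality constraints of $Q$ and $Q'$. Indeed, $B\sigma(i)=0$ because the guessed noise is centered, and likewise for $\sigma'$.

*Step 4: Feasibility and cost.* The pairs of indices in the reflection are disjoint, so $\|\alpha_m\|\le\sqrt2\,\|\sigma_m\|/L'$. By (9) and (13), the variable $\hat s_{t,m}-\bar s_m$ is subgaussian with parameter at most

$$\frac{2K^2\sqrt\Lambda\,\bar s_m}{L'}\le\frac{2\bar s_m}{3\sqrt\Lambda}.$$

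Hence $\Pr(\hat s_{t,m}<0)\le e^{-9\Lambda/8}\le\eta/(2M)$. The same holds for $\hat s'_t$.

Call stage $t$ *regular* if $\hat s_t\ge0$ and $\hat s'_t\ge0$. Each stage is regular with probability at least $1-\eta$. The policy moves to $x_t=P\hat s_t$ at regular stages and to $x_t=0$ otherwise. Assumption 4.2 makes every such move feasible.

Let $Y_t=\langle c,\hat s_t\rangle+\langle c',\hat s'_t\rangle$. It has mean $\bar c\ge0$ and standard deviation at most $2\sqrt2K^2C_{\max}/L'\le C_{\max}$. For $t\ge2$, suppose that stages $t-1$ and $t$ are both regular. Then (14) gives $u_t=P'\hat s'_t$, and the stage cost is at most $Y_t$. The complementary event has probability at most $2\eta$, and on it the cost is at most $2C_{\max}$. By the Cauchy–Schwarz inequality, the expected stage cost is therefore at most

$$\bar c+\sqrt{2\eta}\,C_{\max}+4\eta C_{\max}.$$

Combine this with (11) and $\sqrt{2\eta}+6\eta\le\epsilon$. The last assertion of the theorem follows by letting $H\to\infty$. ∎

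Some growth of the amplitude is necessary, even in one dimension.

**Proposition 4.1** *For each integer $m\ge5$ there is an instance of Assumption 4.2 with $d=1$, $M=6$, $C_{\max}=3m^32^m$, and $\phi_0$ consisting of independent fair signs, such that*

$$J(\pi,\phi_0)\ge m/2\quad\text{for every }\pi,\qquad \bar\rho_{\phi_0}(\lambda)\le\lambda^2+1\quad\text{for }0<\lambda\le\sqrt m.$$

*For $\epsilon=1/C_{\max}$, the inequality $J^*(\Phi_1)\le\bar\rho_{\phi_0}(\lambda)+\epsilon C_{\max}$ therefore requires $\lambda^2\ge m/2-2=\Omega(\log(1/\epsilon))$.*

**Proof:** Take $\Gamma=1$, $f(x)=x$ on $[0,2m^2]$, and $g(u)=m2^m(u-\frac12)^+$ on $[-3m^2,3m^2]$. Splitting $u$ into free production, emergency production and disposal, each with a slack variable, gives a representation with six variables.

With probability $2^{-m}$, independently of $x_t$, the next $m$ disturbances all equal $-1$. Feasibility then forces $\sum_{s=t+1}^{t+m}(u_s-\frac12)^+\ge m/2-x_t$. Thus

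$$Ef(x_t)+\frac1m\sum_{s=t+1}^{t+m}Eg(u_s)\ge m/2.$$

Averaging over $t$ proves the first claim.

For the hindsight problem with horizon $n$, put

$$y_t=\max_{0\le j\le n-t}\sum_{i=1}^j\big(-\lambda w_{t+i}-\tfrac12\big),\qquad x_t=\min(y_t,2m^2)\quad(t\ge1).$$

The exponential of $\lambda^{-2}$ times these partial sums is a supermartingale. Hence $\Pr(y_t\ge a)\le e^{-a/\lambda^2}$ for $a\ge0$, and $Ex_t\le\lambda^2$.

All the resulting controls lie in $U$. For $t\ge2$, we have $u_t\le\frac12$ whenever $y_{t-1}\le2m^2$, and $u_t\le\lambda$ otherwise. So $Eg(u_t)\le m^{3/2}2^me^{-2m}\le1$. The first stage does not affect the average cost. ∎

## 5 Implementation and Research Directions

The policies $\pi_H$ and $\pi_H^+$ solve $\log_2H$ deterministic convex programs per stage, each with $O(Hd)$ state and control variables. They need a hindsight solver, but no model of the maximizer. The policy of Theorem 4.2 is a linear filter of finite length with an occasional reset. Its coefficients are expectations of hindsight solutions under $\phi_0$. We have not analyzed the error from estimating them by simulation.

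These policies differ from the one-step hindsight rule of [7]. Our theorems bound the hindsight optimal value and give policies that attain the bounds, but they give no guarantee for that rule. They also rely on convex control sets and on the separation of state and control costs.

Three questions remain open. For fixed $M$ and $K$, the amplitude needed in Section 4.2 lies between orders $\sqrt{\log(1/\epsilon)}$ and $\log(1/\epsilon)$, and we do not know its exact order. We do not know whether the logarithm in Theorem 4.1 is necessary, since the clairvoyant in Theorem 3.4 acts before a disturbance arrives, which a queue cannot do. Finally, Example 3.1 shows that a lead time can make the gap unbounded. It would be useful to know whether a preview as long as the lead time restores a logarithmic bound.

## References

[1] C. J. Argue, A. Gupta, and G. Guruganesh, "Dimension-free bounds for chasing convex functions," in *Proc. COLT*, 2020.

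[2] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," in *Proc. SODA*, 2020.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski, "Adjustable robust solutions of uncertain linear programs," *Mathematical Programming*, vol. 99, 2004.

[4] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[5] O. Besbes, Y. Kanoria, and A. Kumar, "Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances," arXiv:2205.09078.

[6] D. B. Brown, J. E. Smith, and P. Sun, "Information relaxations and duality in stochastic dynamic programs," *Operations Research*, vol. 58, 2010.

[7] H. S. Chang and S. I. Marcus, "Markov games: receding horizon approach," TR 2001-48, Institute for Systems Research, University of Maryland, 2001.

[8] N. Chen, G. Goel, and A. Wierman, "Smoothed online convex optimization in high dimensions via online balanced descent," in *Proc. COLT*, 2018.

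[9] E. K. P. Chong, R. Givan, and H. S. Chang, "A framework for simulation-based network control via hindsight optimization," in *Proc. IEEE CDC*, 2000.

[10] J. Friedman and N. Linial, "On convex body chasing," *Discrete and Computational Geometry*, vol. 9, 1993.

[11] G. Goel and B. Hassibi, "Competitive control," *IEEE Transactions on Automatic Control*, vol. 68, 2023.

[12] R. Impagliazzo, C. Moore, and A. Russell, "An entropic proof of Chang's inequality," *SIAM J. on Discrete Mathematics*, vol. 28, 2014.

[13] S. Im, J. Kulkarni, and K. Munagala, "Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints," in *Proc. STOC*, 2014.

[14] D. Kuhn, W. Wiesemann, and A. Georghiou, "Primal and dual linear decision rules in stochastic and robust optimization," *Mathematical Programming*, vol. 130, 2011.

[15] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. International Green Computing Conference*, 2012.

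[16] L. Mercier and P. Van Hentenryck, "Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs," in *Proc. IJCAI*, 2007.

[17] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[18] M. Sellke, "Chasing convex bodies optimally," in *Proc. SODA*, 2020.

[19] S. R. Sinclair *et al.*, "Hindsight learning for MDPs with exogenous inputs," arXiv:2207.06272.

[20] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Annals of Applied Probability*, vol. 24, 2014.

[21] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica*, vol. 16, 1996.

[22] A. Vera and S. Banerjee, "The Bayesian prophet: a low-regret framework for online decision making," *Management Science*, vol. 67, 2021.

[23] L. Zhang, W. Jiang, S. Lu, and T. Yang, "Revisiting smoothed online learning," in *Proc. NeurIPS*, 2021.
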